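# Agnostically Learning Sparse Polynomials of Any Degree in Gaussian Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a quasi-polynomial time algorithm for agnostically learning sparse polynomials from random examples on the standard Gaussian distribution, with no dependence on the degree. For labels of second moment at most 1, it returns an improper hypothesis whose $\ell_1$ error is within $\epsilon$ of that of the best polynomial with $s$ monomials, in time $(ns/\epsilon)^{O(\log^2(s/\epsilon))}$. If it only has to compete with polynomials of $\ell_2$ norm at most 1, the time is $(ns/\epsilon)^{O(\log(s/\epsilon))}$. Assuming that learning $k$-sparse parities with noise (sparse LPN) takes time $n^{\Omega(k)}$, the second exponent is optimal up to a constant when $s\le\mathsf{poly}(1/\epsilon)$, and up to a factor $O(\log\log s)$ in general.

We also prove a converse to a reduction of Klivans and Kothari. The norm-bounded problem is fixed-parameter tractable in $s$ and $1/\epsilon$ if and only if sparse LPN is fixed-parameter tractable in its sparsity and inverse bias.

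Both algorithms rest on a new structure theorem. In Gaussian space, every $s$-sparse polynomial $p$ is within $\ell_1$ distance $\epsilon\|p\|_2$ of a sum of $s$ functions of $O(\log(s/\epsilon))$ variables each, whatever its degree and coefficients.

**Keywords and phrases** agnostic learning, sparse polynomials, Gaussian space, sparse parities with noise, juntas

## 1 Introduction

The number of monomials is one of the most basic measures of the complexity of a polynomial. The standard tool for agnostic learning, polynomial regression [10], takes no advantage of it. Regression runs in time $n^{O(d)}$ for degree $d$, even if the best-fitting polynomial has a single term. On the hypercube this appears hard to avoid. A monomial there is a parity, and no quasi-polynomial time algorithm is known for learning parities with noise.

Gaussian space is known to behave differently when the noise is random. Andoni, Panigrahy, Valiant and Zhang [1] learn $s$-sparse polynomials in that setting in time polynomial in $n$, $s$, $1/\epsilon$ and a quantity that depends only on $d$. Klivans and Kothari [11] asked whether polynomial time is possible under adversarial noise, and gave a conditional negative answer. Their reduction yields the lower bound $n^{\Omega(\log(1/\epsilon))}$, which for large degree is exponentially far from the cost of regression. In this paper we show that the truth is close to the lower bound, and that the degree plays no role.

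### 1.1 Sparse Parities With Noise

In $k$-SLPN, the learner sees uniformly random points $x\in\{-1,1\}^n$ labeled by $\chi_S(x)=\prod_{i\in S}x_i$, where $S$ is unknown and $|S|\le k$. The labels are flipped independently with a common probability that is at most $(1-\beta)/2$. We call $\beta$ the *bias*. The goal is to find $S$. Our lower bounds use the assumption of [11] in the following form.

▶ **Assumption 1.** *There are $c,\beta>0$ such that, for every sufficiently large constant $k$, no algorithm solves $k$-SLPN with bias $\beta$ in time $O(n^{ck})$.*

### 1.2 Our Results

Throughout, the learner receives independent examples $(x,y)$, where $x$ is a standard Gaussian vector in $\mathbb{R}^n$ and $y$ is an arbitrary real label with $\mathbb{E}[y^2]\le1$. A polynomial is *$s$-sparse* if it has at most $s$ monomials, and *normalized* if $\mathbb{E}[p^2]\le1$. The quantitative form of Question 2 of [11] is the following.

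▶ **Question 1.** *How much time is needed to find $h$ such that $\mathbb{E}|y-h(x)|\le\mathbb{E}|y-p(x)|+\epsilon$ for every $s$-sparse polynomial $p$?*

▶ **Theorem 1** (See Theorems 12 and 13 for details). *The class of $s$-sparse polynomials of arbitrary degree is agnostically learnable on the Gaussian distribution in time $(ns/\epsilon)^{O(\log^2(s/\epsilon))}$. The class of normalized $s$-sparse polynomials is agnostically learnable in time $(ns/\epsilon)^{O(\log(s/\epsilon))}$.*

For squared error and labels in $[-1,1]$, the second running time holds without normalization. The next theorem shows that little room is left in the $\ell_1$ setting. Its $\log(1/\epsilon)$ term is due to [11], and the other term is a short extension of their argument.

▶ **Theorem 2** (See Theorem 18 for details). *Under Assumption 1, for fixed $s$ and fixed sufficiently small $\epsilon$, agnostically learning normalized $s$-sparse polynomials takes time $n^{\Omega(\log(1/\epsilon)+\log s/\log\log(4s))}$.*

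Polynomials of high degree could conceivably encode problems that are harder than sparse LPN.

▶ **Question 2.** *Is sparse LPN the only obstacle to learning sparse polynomials in time $f(s,1/\epsilon)\cdot\mathsf{poly}(n)$?*

▶ **Theorem 3** (See Theorem 19 for details). *Normalized $s$-sparse polynomials are agnostically learnable in time $f(s,1/\epsilon)\cdot\mathsf{poly}(n)$ for some $f$ if and only if $k$-SLPN with bias $\beta$ is solvable in time $f'(k,1/\beta)\cdot\mathsf{poly}(n)$ for some $f'$.*

The algorithms follow from a statement that does not mention learning.

▶ **Theorem 4** (See Theorem 10 for details). *For every $s$-sparse polynomial $p$ there are polynomials $g_1,\dots,g_s$, each in $O(\log(s/\epsilon))$ variables, such that $\|p-\sum_j g_j\|_1\le\epsilon\|p\|_2$ on the Gaussian distribution.*

### 1.3 Our Techniques

Call the number of variables in a monomial its *width*. For multilinear $p$, Theorem 4 is easy. The monomials are orthonormal and one of width $w$ has $\ell_1$ norm $(2/\pi)^{w/2}$, so the wide ones can be deleted. In general, cancellation defeats this argument. A suitable Taylor polynomial of $\cos(tx)$ with $s=\Theta(t^2)$ terms has $\ell_2$ norm $O(1)$, while its terms have $\ell_1$ norm as large as $2^{\Omega(s)}$.

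We therefore never estimate the coefficients of $p$. We build a linear operator $\Phi$ of very small norm that fixes the wide monomials of $p$ *exactly*. Then $p-\Phi p$ is close to $p$, and the wide monomials disappear from it however large their coefficients are.

To build $\Phi$, we hash variables into $O(\log(s/\epsilon))$ buckets and give each bucket a random operator of small norm. Small exponents are handled by rescaled dilations. Large exponents are handled by the observation that high powers from a single residue class modulo 8 can cancel only mildly. Each wide monomial is fixed by a constant fraction of the buckets, and a threshold polynomial in the bucket operators fixes all of them at once. Different scales of width use disjoint sets of variables.

The learner rounds each coordinate to a few uniformly random bits. It then runs regression over the parities that touch few coordinates.

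### 1.4 Related Work

Regression over functions of few variables is due to [10] and, on general product spaces, to Blais, O'Donnell and Wimmer [3]. The algorithm of [1] returns a polynomial, whereas our hypotheses are piecewise constant. It does not address adversarial noise, and its running time depends on the degree. Goel, Gollakota and Klivans [9] proved statistical query lower bounds for agnostically learning monomials, and Bao et al. [2] study testing the sparsity of noisy low-degree polynomials. We know of no earlier quasi-polynomial time agnostic learner for general sparse polynomials. For halfspaces, the other class studied in [11], the lower bound has since been strengthened under lattice assumptions [5, 16].

Several of our tools have classical antecedents. The incompleteness of thin sets of powers under exponential weights goes back to Fuchs [8], and Lemma 15 is an elementary quantitative instance. The weights in Definition 14 are in the spirit of Nikishin–Maurey factorization [18]. Inequalities that limit cancellation in sparse sums over the cube appear in population recovery [17, 13, 4].

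## 2 Preliminaries

Expectations are over the standard Gaussian distribution $\gamma$ unless stated otherwise, and $\|g\|_u=(\mathbb{E}|g|^u)^{1/u}$ for $u>0$. We take $\epsilon\le1/2$ and absorb constant multiples of $\epsilon$ by rescaling. We write $p=\sum_{\alpha\in\mathcal{A}}c_\alpha x^\alpha$ and $S_\alpha=\{i:\alpha_i>0\}$. The function $\mathsf{clip}_H$ projects onto $[-H,H]$. It is 1-Lipschitz, and $\|g-\mathsf{clip}_H\, g\|_1\le\|g\|_2^2/H$. Real arithmetic and the evaluation of Gaussian quantiles have unit cost.

**Juntas:** An *$r$-junta* is a function of at most $r$ variables. A function has *order* at most $D$ if it is a sum of square-integrable $D$-juntas. The operator $\mathbb{E}_i$ averages out $x_i$. The following consequence of a standard fact about CNFs is proved in Appendix A.

▶ **Lemma 5.** *Let $W$ be a finite product of $\{0,1\}$-valued $w$-juntas on $\mathbb{R}^n$, and let $0<\delta\le1/2$. Then $\|W-P\|_2\le\delta$ for some $P$ of order $O(w\log(1/\delta))$.*

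**Agnostic Learning:** The labels may be randomized.

▶ **Definition 6.** An algorithm *agnostically learns* a class $\mathcal{C}$ if the following holds for every distribution of $(x,y)$ with $x\sim\gamma$ and $\mathbb{E}[y^2]\le1$. Given independent examples, with probability at least $2/3$ it outputs $h$ with $\mathbb{E}|y-h(x)|\le\inf_{p\in\mathcal{C}}\mathbb{E}|y-p(x)|+\epsilon$. Evaluating $h$ must take no longer than running the algorithm.

## 3 Agnostically Learning Sparse Polynomials on the Gaussian Distribution

In this section we state the structure theorem and derive Theorem 1 from it. We start with the hypothesis space and a general lemma that turns approximation into learning.

▶ **Definition 7** (Grid functions). Let $G$ be a power of two, and split $\mathbb{R}$ into $G$ intervals of equal Gaussian measure. A *grid function* depends only on the intervals that contain $x_1,\dots,x_n$. For $V\subseteq[n]$, the operator $A_V$ averages each $x_i$ with $i\in V$ over its interval.

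Name the intervals by strings of $\log G$ bits, so that a Gaussian point yields $n\log G$ independent uniform bits. A *$D$-feature* is a parity of bits taken from at most $D$ coordinates. There are $N\le(nG)^D$ such features. They form an orthonormal basis for the grid functions of order at most $D$.

▶ **Lemma 8** (Approximation yields learning). *Let $\ell$ be an explicit convex 4-Lipschitz function, and let $Q$ be an unknown grid function of order at most $D$ with $\|Q\|_1\le4$. In time $\mathsf{poly}((nG)^D/\epsilon)$ one can find, with probability at least $2/3$, a function $h$ with $\mathbb{E}\,\ell(y-h)\le\mathbb{E}\,\ell(y-Q)+\epsilon$.*

**Proof.** The features are $\pm1$-valued, so the coefficient vector of $Q$ lies in $[-4,4]^N$. This cube has diameter $8\sqrt N$. The loss on one example is convex and $4\sqrt N$-Lipschitz in the coefficients. After $T$ steps, the averaged iterate of projected stochastic subgradient descent has expected excess loss $O(N/\sqrt T)$ over the minimum on the cube [14]. Take $T=O(N^2/\epsilon^2)$ and apply Markov's inequality. ◀

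Next we show that a coarse grid suffices for every degree.

▶ **Lemma 9.** *If $p$ is $s$-sparse and $\bar p=\mathsf{clip}_H\,p$, then $\|\bar p-A_V\bar p\|_1\le4|V|sH/G$.*

**Proof.** Fix all variables except $x_i$. By Descartes' rule of signs, $\partial_ip$ either vanishes identically or has at most $2s-1$ distinct real zeros. So $\bar p$ has at most $2s$ monotone pieces and total variation at most $4sH$. Summing its oscillations over the $G$ intervals gives $\|\bar p-A_{\{i\}}\bar p\|_1\le4sH/G$. The operators $A_{\{i\}}$ are $\ell_1$ contractions, so these errors add. ◀

The structure theorem has two versions, one for each norm. We prove it in Section 4.

▶ **Theorem 10** (Structure of sparse polynomials). *Let $u\in\{1,2\}$ and let $p$ be $s$-sparse. There are a sum $q$ of at most $s$ polynomials, each in at most $r=O(\log(s/\epsilon))$ variables, and a function $\Omega:\mathbb{R}^n\to[1,\infty)$ such that:*

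1. *$\|(p-q)/\Omega\|_u\le\epsilon\|p\|_u$.*
2. *$\|\Omega\|_u\le2$ and $\Pr[\Omega\ne1]\le\epsilon$.*
3. *For each $\delta\in(0,1)$, the indicator of $\{\Omega=1\}$ agrees, with probability at least $1-\delta$, with a finite product of $\{0,1\}$-valued $O(\log(s/(\epsilon\delta)))$-juntas.*

For $u=2$, the Cauchy–Schwarz inequality gives $\|p-q\|_1\le2\epsilon\|p\|_2$, which proves Theorem 4.

▶ **Lemma 11.** *There are $r=O(\log(s/\epsilon))$ and $G=\mathsf{poly}(s/\epsilon)$ such that every normalized $s$-sparse $p$ satisfies $\|p-Q\|_1\le\epsilon$ for some sum $Q$ of $s$ grid functions, each of which is an $r$-junta.*

**Proof.** Take $q$ from Theorem 10 with $u=2$. Let $V$ be its set of at most $sr$ variables, and put $Q=A_Vq$. Let $H=1/\epsilon$ and $G\ge4s^2r/\epsilon^2$. By Lemma 9,
$$\|p-Q\|_1\le\|p-\bar p\|_1+\|\bar p-A_V\bar p\|_1+\|\bar p-q\|_1\le\epsilon+\epsilon+3\epsilon.$$
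Rescaling $\epsilon$ finishes the proof. ◀

▶ **Theorem 12.** *Normalized $s$-sparse polynomials are agnostically learnable in time $(ns/\epsilon)^{O(\log(s/\epsilon))}$. If $|y|\le1$, then in the same time one can find, with probability at least $2/3$, a function $h$ with $\mathbb{E}(y-h)^2\le\mathbb{E}(y-p)^2+\epsilon$ for every $s$-sparse $p$.*

**Proof.** For the first statement, apply Lemma 11 to a nearly optimal $p$, and then Lemma 8 with $\ell(t)=|t|$.

For the second, we may assume $\|p\|_2\le2$, since otherwise the zero polynomial has smaller error. Apply Lemma 11 to $p/2$. Then use Lemma 8 with the loss $\ell(t)=t^2$ for $|t|\le2$ and $\ell(t)=4|t|-4$ otherwise, and clip the output to $[-1,1]$. This suffices because $\ell(y-p)\le(y-p)^2$ and $(y-\mathsf{clip}_1h)^2\le\ell(y-h)$. ◀

### 3.1 Removing the Normalization

Without normalization we control only $\|p\|_1$, and much of this mass may lie on rare events. We cut those events out with a function of low order.

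▶ **Theorem 13.** *The class of all $s$-sparse polynomials is agnostically learnable in time $(ns/\epsilon)^{O(\log^2(s/\epsilon))}$.*

**Proof.** Fix an $s$-sparse $p$. By Lemma 8, it suffices to exhibit a grid function $Q$ of order $O(\log^2(s/\epsilon))$, with $G=\mathsf{poly}(ns/\epsilon)$ and $\|Q\|_1\le4$, such that $\mathbb{E}|y-Q|\le\mathbb{E}|y-p|+7\epsilon$.

If $\|p\|_1>2$, take $Q=0$. Otherwise apply Theorem 10 with $u=1$ and error $\epsilon^2$. By Cauchy–Schwarz, $\mathbb{E}|p-q|^{1/2}\le2\epsilon$, and hence $\mathbb{E}|q|^{1/2}\le3$.

*Step 1: a bounded version of $q$.* For every $z\in\mathbb{R}^n$, inclusion–exclusion gives
$$q(x)=\sum_{J\subseteq[n]}\ \sum_{I\subseteq J}(-1)^{|J\setminus I|}\,q(x_I,z_{[n]\setminus I}).$$
The inner sum vanishes unless $J$ lies within the variables of one of the summands of $q$. So $q=\sum_l g_l$ with at most $M=s3^r$ terms, each an $r$-junta. For Gaussian $z$, each $|g_l|$ is distributed as $|q|$. We can therefore fix $z$ so that $\sum_l\mathbb{E}|g_l|^{1/2}\le3M$.

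Put $H_0=(3M/\epsilon^2)^2$ and $H=MH_0=\mathsf{poly}(s/\epsilon)$, and define
$$\tilde q=\sum_l\mathsf{clip}_{H_0}\,g_l,\qquad \bar p=\mathsf{clip}_H\,p,\qquad W=\mathbf 1[\Omega=1]\prod_l\mathbf 1[|g_l|\le H_0].$$
Then $|\tilde q|\le H$, and Markov's inequality gives $\Pr[W=0]\le2\epsilon^2$. Where $W=1$ we have $\tilde q=q$, so that $|\bar p-\tilde q|\le|p-q|/\Omega$. Hence $\|W\bar p-W\tilde q\|_1\le2\epsilon^2\le\epsilon$.

*Step 2: reducing the order.* Item 3 of Theorem 10 with $\delta=(\epsilon/2H)^2$, followed by Lemma 5, gives $P$ of order $O(\log^2(s/\epsilon))$ with $\|W-P\|_2\le\epsilon/H$. The product $P\tilde q$ also has order $O(\log^2(s/\epsilon))$, and $\|P\tilde q-W\bar p\|_1\le2\epsilon$.

*Step 3: passing to the grid.* Let $G\ge4nsH/\epsilon$ and $A=A_{[n]}$. Put $Q=A(P\tilde q)$ and $\theta=AW\in[0,1]$. Lemma 9 gives $\|\bar p-A\bar p\|_1\le\epsilon$. Since $A(W\cdot A\bar p)=\theta\cdot A\bar p$, we get $\|Q-\theta\bar p\|_1\le4\epsilon$. In particular $\|Q\|_1\le4$. Finally,
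$$|y-\theta\bar p|\le|y-p|+|y-\mathsf{clip}_H\,y|+(1-\theta)|y|.$$
The last two terms have expectations at most $1/H\le\epsilon$ and $\sqrt{\mathbb{E}[1-\theta]}\le2\epsilon$, respectively. ◀

## 4 Approximating Sparse Polynomials by Sums of Juntas

In this section we prove Theorem 10. Fix $u\in\{1,2\}$ and let $d$ be the degree of $p$. No estimate will depend on $d$. Let $b$ be a sufficiently large absolute integer constant.

An *operator on* $U\subseteq[n]$ is a linear map from the polynomials in $x_U$ to themselves. It acts on polynomials in more variables by treating the others as constants. Operators on disjoint sets commute.

▶ **Definition 14** (Cost). An operator $L$ on $U$ has *cost at most $K$* if there is an almost everywhere positive *weight* $\omega(x_U)$ such that $\|\omega\|_u\le K$ and $\|(Lg)/\omega\|_u\le K\|g\|_u$ for all polynomials $g$.

We use four rules.

- The identity has cost at most 1.
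- Multiplying an operator by $c\neq0$ multiplies its cost by $\sqrt{|c|}$. (Rescale the weight.)
- Costs are subadditive. (Add the weights.)
- Costs are submultiplicative for operators on disjoint sets. (Multiply the weights and use Fubini's theorem.)

### 4.1 Cheap Operators That Fix Many Monomials

We first bound the cancellation among powers from one residue class. Put $\delta_a=12(a+1)2^{-a/4}$.

▶ **Lemma 15.** *Let $g=\sum_ac_ax^a$ be a univariate polynomial whose exponents are all congruent modulo 8. Then $\|c_ax^a\|_{u/2}\le\delta_a\|g\|_u$ for every $a\ge2$.*

**Proof.** Assume $\|g\|_u=1$ and let $F(z)=\int_0^zg$. Hölder's inequality gives $|F(x)|\le3e^{x^2/(2u)}$ for $x\ge0$. (For $u=2$, use $\int_0^xe^{t^2/2}dt\le e^{x^2/2}$.) The condition on the exponents gives $|F(e^{i\pi/4}z)|=|F(z)|$.

Let $\sigma=1/(\sqrt2u)$. On the sector $0\le\arg z\le\pi/4$ we have $\mathrm{Re}(e^{-i\pi/4}z^2)\ge|z|^2/\sqrt2$. So the function $F(z)\exp(-\sigma e^{-i\pi/4}z^2)$ tends to zero at infinity in the sector, and has modulus at most 3 on both boundary rays. By the maximum principle, $|F(z)|\le3e^{\sigma|z|^2}$ on the sector, and by rotation on all of $\mathbb{C}$.

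Cauchy's estimate on the circle $|z|^2=a/(2\sigma)\ge1$ now gives
$$|c_a|\le3(a+1)\left(\frac{\sqrt2\,e}{au}\right)^{a/2}.$$
For $t>0$ we have $|x|^t\le(\sqrt t/e)^te^{\sqrt t|x|}$, and hence $\mathbb{E}|x|^t\le2(t/e)^{t/2}$. Taking $t=au/2$ gives $\|x^a\|_{u/2}\le4(au/(2e))^{a/2}$. The product of the two bounds is $\delta_a$. ◀

▶ **Lemma 16** (Bucket operators). *Let $\xi=e^{-\sqrt b/16}$. For every $B\subseteq[n]$ there is a list of at most $16b^2$ operators on $B$ with the following properties.*

1. *For every $U\subseteq B$, each operator on the list restricts to an operator on $U$ of cost at most $\xi e^{|U|/b}$.*
2. *Every monomial in $x_B$ with degree at most $d$ and width in $[b/2,16b]$ is fixed by some operator on the list.*

**Proof.** *Small exponents.* Let $\lambda=(1+b^{-1/2})^{1/2}$, and consider the univariate dilation $g(x)\mapsto g(\lambda x)$. Define $\omega$ by $\omega^u=\lambda^{-1}e^{(\lambda^2-1)x^2/2}$. A change of variables gives $\|g(\lambda x)/\omega\|_u=\|g\|_u$, and $\mathbb{E}\,\omega^u=(1-1/b)^{-1/2}$. So the dilation has cost at most $e^{1/b}$.

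For each integer $j\in[b/2,16b^2]$, put the operator $g\mapsto\lambda^{-j}g(\lambda x_B)$ on the list. Its cost on $U$ is at most $\lambda^{-b/4}e^{|U|/b}\le\xi e^{|U|/b}$. It fixes every monomial of total degree $j$. This proves item 2 when all exponents are less than $b$.

*Large exponents.* Fix a residue modulo 8, and let $\mathcal{E}$ be the set of integers in $[b,d]$ with that residue. Consider univariate polynomials $g=c_0+g_1$ with $g_1=\sum_{a\in\mathcal{E}}c_ax^a$. The map $t\mapsto t^{u/2}$ is subadditive and $b$ is large, so Lemma 15 gives $\mathbb{E}|g_1|^{u/2}\le(\|g_1\|_u/8)^{u/2}$. Therefore
$$|c_0|^{u/2}\le\|g\|_u^{u/2}+(\|g_1\|_u/8)^{u/2},$$
and so $|c_0|\le2\|g\|_u+\|g_1\|_u/4$. Together with $\|g_1\|_u\le\|g\|_u+|c_0|$, this yields $\|g_1\|_u\le4\|g\|_u$.

On this space of polynomials, the functional $g\mapsto c_a$ thus has norm at most $\nu_a=4\delta_a/\|x^a\|_{u/2}$. By the Hahn–Banach theorem it extends to a functional $\psi_a$ on $L^u(\gamma)$ with the same bound. Define
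$$Rg=\sum_{a\in\mathcal{E}}\psi_a(g)\,x^a.$$
Then $R1=0$, and $Rx^a=x^a$ for $a\in\mathcal{E}$. The weight $\sqrt{\nu_a}\,|x|^{a/2}$ shows that the term indexed by $a$ has cost at most $2\sqrt{\delta_a}$. So $R$ has cost at most $\sum_{a\ge b}2\sqrt{\delta_a}\le\xi_0:=2^{-b/9}$.

For each of the eight residues, put $I-\prod_{i\in B}(I-R_i)$ on the list, where $R_i$ is $R$ acting on $x_i$. This operator fixes every monomial that has some exponent in $\mathcal{E}$, which completes item 2. Since $R1=0$, only the factors with $i\in U$ affect polynomials in $x_U$. Expanding the product bounds the cost on $U$ by
$$(1+\xi_0)^{|U|}-1\le\xi_0|U|e^{\xi_0|U|}\le2b\xi_0e^{|U|/b}\le\xi e^{|U|/b}.\qquad◀$$

### 4.2 Splitting a Sum of Juntas

The costs in Lemma 16 grow with the number of variables, so we will apply the operators to one junta at a time. This requires a splitting into juntas whose norms are under control.

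▶ **Lemma 17.** *Let $m\ge3$ be an integer and $\tau=2^{3-m}$. Let $\mathcal{S}$ be a nonempty list of subsets of $V\subseteq[n]$, and put $Z=\sum_{S\in\mathcal{S}}(1+\tau)^{|S|}$. There are sets $U_j\subseteq V$ and operators $P_j$ on $V$ with the following properties.*

1. *$|U_j|\le(4/\tau)\ln Z$.*
2. *$P_j$ is a signed sum of $N_j\ge1$ products of operators $\mathbb{E}_i$, where $\sum_jN_j\le Z^m$.*
3. *Suppose $g=\sum_{S\in\mathcal{S}}g_S$, where $g_S$ involves no variable of $V\setminus S$. Then $g=\sum_jP_jg$, and $P_jg$ involves no variable of $V\setminus U_j$.*

**Proof.** We use induction on $|V|$. If $V$ is empty, take the identity. Otherwise pick $i\in V$, and let $\mu Z$ be the contribution to $Z$ of the sets that contain $i$. Deleting $i$ from every set gives a list $\mathcal{S}'$ on $V\setminus\{i\}$ with $Z'\le(1-\mu\tau/2)Z$.

If $\mu\ge1/2$, apply induction to $\mathcal{S}'$ and add $i$ to each $U_j$. Item 1 holds because $\ln Z'\le\ln Z-\tau/4$.

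If $\mu<1/2$, write $g=\mathbb{E}_ig+(I-\mathbb{E}_i)g$, and split the first term using $\mathcal{S}'$. The second term involves only the sets that contain $i$, and is absent if $\mu=0$. Split it using those sets with $i$ deleted, and add $i$ to the resulting $U_j$. Item 1 holds because this list has weight at most $\mu Z\le Z/2$. For item 2,
$$Z'^m+2(\mu Z)^m\le Z^m\left(1-\mu\tau/2+\mu2^{2-m}\right)=Z^m.\qquad◀$$

### 4.3 Proof of Theorem 10

Increasing $s$ by one if necessary, we may assume $0\in\mathcal{A}$, with coefficient possibly zero. Put $\rho=1/(64b^2)$. Since $b$ is large, $4e^{18}\xi\le\rho/4$. Choose a constant $m\ge 3$ such that $\tau=2^{3-m}$ satisfies $4bm\tau\le\rho/4$. For a sufficiently large constant $C$ and for $t\ge0$, set
$$h_0=\lceil C\ln(s/\epsilon)\rceil,\qquad h_t=h_0+4t/\rho,\qquad w_t=2^{t+2}bh_0,\qquad \epsilon_t=e^{-\rho h_t/4}=\epsilon_0e^{-t}.$$
There are stages $t=0,\dots,t^*$, where $w_{t^*+1}>n$. Stage $t$ will remove the monomials of width in $[w_t,2w_t)$. Let $\mathcal{A}_t=\{\alpha\in\mathcal{A}:|S_\alpha|<2w_t\}$.

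Stage $t$ has $h_t$ buckets. Each variable independently enters at most one bucket overall, and it enters any given bucket of stage $t$ with probability $b/w_t$. This is possible because
$$\sum_th_tb/w_t\le(2h_0+8/\rho)/(4h_0)\le1.$$
Let $V_t$ be the union of the buckets of stage $t$. The sets $V_t$ are disjoint.

Each bucket $B$ independently receives a uniformly random operator $L_B$ from the list in Lemma 16. Define an operator on $V_t$ by
$$\Phi_t=\sum_{|J|\ge\rho h_t}\ \prod_{B\in J}L_B\prod_{B\notin J}(I-L_B),\tag{1}$$
where $B$ ranges over the buckets of stage $t$, and $J$ over sets of them. In the next two claims we fix $t$ and write $h=h_t$.

▶ **Claim 1.** *With probability at least $1-3s\epsilon_t$, every $\alpha\in\mathcal{A}_t$ satisfies $|S_\alpha\cap V_t|\le4bh$, and every $\alpha\in\mathcal{A}_t$ of width at least $w_t$ satisfies $\Phi_tx^\alpha=x^\alpha$.*

**Proof of Claim.** Fix $\alpha\in\mathcal{A}_t$. The size of $S_\alpha\cap V_t$ is binomial with mean at most $2bh$. It exceeds $4bh$ with probability at most $e^{-2bh/3}\le\epsilon_t$. When it does not, at most $h/4$ buckets hold more than $16b$ variables of $S_\alpha$.

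Suppose now that $|S_\alpha|\ge w_t$. A fixed set $J$ of $\lceil h/4\rceil$ buckets holds at least $b|J|$ variables of $S_\alpha$ in expectation. It holds fewer than $b|J|/2$ with probability at most $e^{-bh/32}$. So, except with probability $2^he^{-bh/32}\le\epsilon_t$, at most $h/4$ buckets hold fewer than $b/2$ variables of $S_\alpha$.

At least $h/2$ buckets remain. By Lemma 16, each of them independently satisfies $L_Bx^\alpha=x^\alpha$ with probability at least $4\rho$. By the Chernoff bound, at least $\rho h$ of them do so, except with probability $e^{-\rho h/4}=\epsilon_t$.

In that case every $J$ with $|J|<\rho h$ omits such a bucket, and the corresponding product annihilates $x^\alpha$. The sum in (1), extended to all $J$, is the identity. Hence $\Phi_tx^\alpha=x^\alpha$. A union bound over $\alpha$ completes the proof. ◀

Suppose that $|S_\alpha\cap V_t|\le4bh$ for all $\alpha\in\mathcal{A}_t$. Apply Lemma 17 to the list $(S_\alpha\cap V_t)_{\alpha\in\mathcal{A}_t}$, for which $Z\le se^{4\tau bh}$. We obtain $U_j$, $P_j$ and $N_j$ that depend on the random choices only through $V_t$, and satisfy
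$$|U_j|\le16bh+(4/\tau)\ln s\le17bh,\qquad \sum_jN_j\le s^me^{\rho h/4}.$$

▶ **Claim 2.** *Conditioned on any such $V_t$, with probability at least $1-s^m\epsilon_t$ the restrictions of $\Phi_t$ to the sets $U_j$ have costs at most $K_j$, for numbers $K_j>0$ with $\sum_jN_jK_j\le\epsilon_t$.*

**Proof of Claim.** Fix $j$ and let $\ell_B=\xi e^{|U_j\cap B|/b}$. By Lemma 16 and the rules for costs, the cost of $\Phi_t$ on $U_j$ is at most
$$\sum_{J}e^{|J|-\rho h}\prod_{B\in J}\ell_B\prod_{B\notin J}(1+\ell_B)\ \le\ e^{-\rho h}\prod_B(1+4\ell_B)=:K_j.$$
Given $V_t$, its variables fall independently and uniformly into the $h$ buckets. So for every set $J$ of buckets,
$$\mathbb{E}\prod_{B\in J}e^{|U_j\cap B|/b}\le\exp\left(17b|J|(e^{1/b}-1)\right)\le e^{18|J|}.$$
Expanding the product that defines $K_j$ gives $\mathbb{E}K_j\le e^{-\rho h}(1+4e^{18}\xi)^h\le e^{-3\rho h/4}$. Hence $\mathbb{E}\sum_jN_jK_j\le s^m\epsilon_t^2$, and Markov's inequality applies. ◀

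For large $C$ we have $\sum_t4s^m\epsilon_t<1$ and $\sum_t\epsilon_t\le\epsilon/2$. Fix an outcome for which both claims hold at every stage, and define
$$q_{t^*+1}=p,\qquad q_t=(I-\Phi_t)q_{t+1},\qquad q=q_0.$$
The operators $\Phi_t$ commute and never introduce new variables. By Claim 1, $q_t$ is a sum of polynomials in $x_{S_\alpha}$, one for each monomial $x^\alpha$ of $p$ of width less than $w_t$. In particular, $q$ has the required form with $r=w_0$.

It remains to define $\Omega$. At stage $t$, let $\omega_j(x_{U_j})$ be weights that witness the costs $K_j$. Put
$$\Omega_t=\max\{1,\ \max_j\omega_j\},\qquad \Omega_{\ge t}=\prod_{t'\ge t}\Omega_{t'},\qquad \Omega=\Omega_{\ge0}.$$
Item 3 of Lemma 17 applies to $q_{t+1}$. Fix the variables outside $V_t$ and take norms over those in $V_t$. This gives
$$\left\|\frac{\Phi_tq_{t+1}}{\Omega_t}\right\|_u\le\sum_j\left\|\frac{\Phi_tP_jq_{t+1}}{\omega_j}\right\|_u\le\sum_jK_jN_j\|q_{t+1}\|_u\le\epsilon_t\|q_{t+1}\|_u.$$
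The function $\Omega_{\ge t+1}$ does not depend on the variables in $V_t$. Dividing by it and integrating over the other variables, we obtain
$$\|(q_{t+1}-q_t)/\Omega_{\ge t}\|_u\le\epsilon_t\,\|q_{t+1}/\Omega_{\ge t+1}\|_u.\tag{2}$$
By (2) and downward induction, $\|q_t/\Omega_{\ge t}\|_u\le\prod_{t'\ge t}(1+\epsilon_{t'})\|p\|_u\le2\|p\|_u$. Summing (2) over $t$ and using $\Omega\ge\Omega_{\ge t}$ proves item 1.

The $\Omega_t$ are independent. They satisfy $\|\Omega_t\|_u\le1+\sum_jK_j\le1+\epsilon_t$ and $\Pr[\Omega_t\ne1]\le\sum_jK_j\le\epsilon_t$. This proves item 2.

Finally, $\Omega=1$ exactly when every weight at every stage is at most 1. Dropping the conditions from stages $t>\ln(1/\delta)$ changes this event with probability at most $2\epsilon_0\delta\le\delta$. Each remaining condition involves at most $17bh_t=O(\log(s/(\epsilon\delta)))$ variables. This proves item 3. ◀

## 5 Equivalence With Learning Sparse Parities With Noise

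We begin with the lower bound. It uses the *Gaussian lift* of [11], which multiplies each coordinate of a Boolean example by an independent half-normal. The first parameter setting below is Theorem 10 of that paper, and we give one argument for both.

▶ **Theorem 18.** *Suppose normalized $s$-sparse polynomials are agnostically learnable to error $\epsilon$ in time $T$. Then $k$-SLPN with bias $\beta$ is solvable in time $T\cdot\mathsf{poly}(n,1/\epsilon)$, provided that either*

1. *$s\ge1$ and $\epsilon\le\beta^2(2/\pi)^k/4$, or*
2. *$s\ge(Ck)^{2k}$ and $\epsilon\le\beta^2/8$, where $C$ is an absolute constant.*

**Proof.** The lift produces examples $(z,y)$ with $z\sim\gamma$, $y\in\{-1,1\}$ and $\mathbb{E}[y\mid z]=\beta'\prod_{i\in S}\mathsf{sign}(z_i)$ for some $\beta'\ge\beta$.

Let $g$ be the orthogonal projection of $\mathsf{sign}$ onto the polynomials of degree at most $D$, and put $\kappa=\|g\|_2^2=\mathbb{E}[g\cdot\mathsf{sign}]$. The polynomial $p=\beta\prod_{i\in S}g(z_i)$ is normalized, and
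$$\mathbb{E}|y-p|\le\tfrac12\left(1+\mathbb{E}(y-p)^2\right)\le1-\beta^2\kappa^k/2.$$
For $D=1$, the polynomial $p$ is a monomial and $\kappa=2/\pi$. In general $1-\kappa=O(D^{-1/2})$, because the squared Hermite coefficients of $\mathsf{sign}$ are the Taylor coefficients of $\frac2\pi\arcsin$. So some $D=O(k^2)$ gives $\kappa^k\ge1/2$, with sparsity at most $(D+1)^k$. In both settings, $\mathbb{E}|y-p|\le1-2\epsilon$.

To test whether $i\in S$, replace $z_i$ by a fresh Gaussian, run the learner, and clip its output to $[-1,1]$. If $i\notin S$, the error is at most $1-\epsilon$ with probability at least $2/3$. If $i\in S$, the label is an independent uniform sign and the error equals 1. Estimating the error and repeating $O(\log n)$ times for each $i$ recovers $S$. ◀

Theorem 2 follows by taking $k$ as large as either setting permits. For the converse we use the reduction of Feldman, Gopalan, Khot and Ponnuswami [6] from adversarial noise to random noise.

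▶ **Fact 1** ([6]). *Suppose $k$-SLPN with bias $\theta$ is solvable in time $T$. Then there is a $\mathsf{poly}(n,T,1/\theta)$ time algorithm with the following guarantee. Given examples $(x,y)$ with $x$ uniform in $\{-1,1\}^n$ and arbitrary randomized labels $y\in\{-1,1\}$, it outputs a list of sets. Each $S$ with $|S|\le k$ and $|\mathbb{E}[y\chi_S(x)]|\ge\theta$ appears on the list with probability at least $1/2$.*

▶ **Theorem 19.** *The following are equivalent.*

1. *For some $f$ and constant $c$, normalized $s$-sparse polynomials are agnostically learnable in time $f(s,1/\epsilon)\,n^c$.*
2. *For some $f'$ and constant $c'$, $k$-SLPN with bias $\beta$ is solvable in time $f'(k,1/\beta)\,n^{c'}$.*

**Proof.** Theorem 18 shows that 1 implies 2. Assume 2, and apply Lemma 11 to a nearly optimal $p$ to obtain $r$, $G$ and $Q$. The function $Q$ is a combination of at most $sG^r$ of the $r$-features. Its coefficients have total magnitude at most $\Lambda=2sG^r$.

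*Finding one feature.* Let $v(x,y)\in[-1,1]$ be a function we can evaluate, and put $\theta=\epsilon/(3\Lambda)$. For each coordinate, pick a random nonempty subset of its bits and keep only their parity. This maps $x$ to a uniform point of $\{-1,1\}^n$. A given $r$-feature becomes a parity of at most $r$ of the new bits with probability at least $G^{-r}$.

Apply Fact 1 with random $\pm1$ labels of mean $v$, and repeat the whole experiment $O(G^r\log(1/\delta))$ times. Estimate to accuracy $\theta$ the correlation with $v$ of the constant feature and of each $r$-feature found. With probability at least $1-\delta$, we obtain a signed $r$-feature $\chi$ for which $\mathbb{E}[v\chi]$ is within $3\theta$ of the maximum over all signed $r$-features. In particular,
$$\mathbb{E}[vQ]\le\Lambda\,\mathbb{E}[v\chi]+\epsilon.$$

*Combining features.* We run the Frank–Wolfe method [7] on $\mathcal{L}(h)=\mathbb{E}\,\ell(y-h)$, where $\ell(t)=\sqrt{t^2+\epsilon^2}$. This loss satisfies $0\le\ell(t)-|t|\le\epsilon$, $|\ell'|\le1$ and $0\le\ell''\le1/\epsilon$.

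Start from $h=0$ and put $\mu=\epsilon^2/\Lambda^2$. In each round, find $\chi$ for $v=\ell'(y-h)$, and replace $h$ by $h'=(1-\mu)h+\mu\Lambda\chi$. Then $|h|\le\Lambda$ throughout. Convexity and smoothness give
$$\mathcal{L}(h)-\mathcal{L}(Q)\le\mathbb{E}[v(\Lambda\chi-h)]+\epsilon,\qquad \mathcal{L}(h')\le\mathcal{L}(h)-\mu\,\mathbb{E}[v(\Lambda\chi-h)]+2\mu\epsilon.$$
Therefore $\mathcal{L}(h')-\mathcal{L}(Q)\le(1-\mu)(\mathcal{L}(h)-\mathcal{L}(Q))+3\mu\epsilon$.

The initial gap is at most 2, so after $\lceil\ln(2/\epsilon)/\mu\rceil$ rounds it is at most $4\epsilon$. At that point $\mathbb{E}|y-h|\le\mathbb{E}|y-p|+6\epsilon$. Choose $\delta$ small enough for a union bound over the rounds. The number of rounds and the quantities $r,G,\theta,\delta$ depend only on $s$ and $\epsilon$, which proves 1. ◀

## 6 Conclusion and Open Problems

We showed that sparse polynomials of any degree are agnostically learnable in Gaussian space in quasi-polynomial time. For normalized polynomials, under Assumption 1, the exponent of $n$ is now known up to a factor $O(\log\log s)$. For unnormalized polynomials the gap is wider, and the extra logarithm comes only from the cutoff in Theorem 13.

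▶ **Question 3.** *Can all $s$-sparse polynomials be agnostically learned in $\ell_1$ error in time $(ns/\epsilon)^{O(\log(s/\epsilon))}$?*

Both kinds of operator in Lemma 16 use the fact that the Gaussian has unbounded support.

▶ **Question 4.** *Does Theorem 4 hold for the uniform distribution on $[-1,1]^n$?*

## A Approximating a Conjunction of Juntas

We use the following consequence of Håstad's switching lemma; see [12] and [15, Section 4.4].

▶ **Fact 2.** *For $0<\delta\le1/2$, a CNF of width $w$ has Fourier weight at most $\delta$ above degree $O(w\log(1/\delta))$.*

**Proof of Lemma 5.** Let $W=\sum_JW^{=J}$ be the Efron–Stein decomposition [15, Chapter 8]. Its terms are orthogonal, and $W^{=J}$ depends only on $x_J$.

Draw independent Gaussian vectors $x^0$ and $x^1$. For $\sigma\in\{0,1\}^n$, put $f(\sigma)=W(x_1^{\sigma_1},\dots,x_n^{\sigma_n})$. For every draw, $f$ is a CNF of width $w$.

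If $\sigma$ and $\sigma'$ are $t$-correlated, the two points they select share each coordinate with probability $(1+t)/2$, and are otherwise independent. Computing $\mathbb{E}[f(\sigma)f(\sigma')]$ in two ways gives
$$\mathbb{E}\sum_It^{|I|}\hat f(I)^2=\sum_J\left(\frac{1+t}2\right)^{|J|}\|W^{=J}\|_2^2.$$
Comparing coefficients, the expected Fourier weight of $f$ on degrees at least $D/2$ equals
$$\sum_J\Pr[\mathrm{Bin}(|J|,1/2)\ge D/2]\,\|W^{=J}\|_2^2\ \ge\ \frac12\sum_{|J|\ge D}\|W^{=J}\|_2^2.$$
By Fact 2, this weight is at most $\delta^2/2$ for some $D=O(w\log(1/\delta))$. Take $P=\sum_{|J|<D}W^{=J}$. ◀
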